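\documentclass[aps,pra,onecolumn,amsmath,amssymb,notitlepage]{revtex4-2}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof that irreducible correlators vanish in the Haar-Ising random matrix model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random matrices with local interactions offer a setting in which energy dynamics can be computed. In the Haar-Ising model, independent two-site terms have Haar random eigenvectors and eigenvalues $\pm1$ in equal number. Its solution at large local dimension $q$ rests on a theorem of Pollock \emph{et al.}: for two terms sharing a site, the averaged normalized trace of $(h_0h_1)^m$ is $O(q^{-2})$ for each $m\geq1$. We give a short, self-contained proof that uses only unitary invariance, the Cauchy-Schwarz inequality and induction on the length of a word. It needs no Weingarten calculus, free cumulants or concentration of measure, and it gives the bound $(2m-1)16^m q^{-2}$ at every even $q$. The same argument treats any finite arrangement of independent Haar-Ising bonds, including the extended chain. We also recover the two-term density of states and energy correlators, the latter with error $O(q^{-2})$ at fixed time and temperature.
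\end{abstract}

\maketitle

\section{Introduction}

How a conserved energy spreads through a generic interacting system is a basic question of many-body dynamics. Random matrix theory can address it once the random interactions are made local. The price is that neighboring terms share only part of their Hilbert space. Their eigenvectors are then not related by a global Haar unitary, and Voiculescu's asymptotic freeness theorem~\cite{Voiculescu} does not apply directly.

The large dimension limit of such models has nevertheless been identified. Morampudi and Laumann found it diagrammatically~\cite{ML}. Charlesworth and Collins proved that independent, unitarily invariant matrices on overlapping tensor factors approach a mixture of free and classical independence~\cite{CC}; see Refs.~\cite{CYZZ,NP,GJ} for later developments. Pollock, Kroth, Pagliaroli, Iadecola and Riddell then observed that the dynamics of two overlapping terms can be solved when the terms square to one~\cite{Pollock}. Their approach was extended to longer chains in Ref.~\cite{Pollock2}. The proofs in Refs.~\cite{CC,Pollock} use the large dimension asymptotics of the Weingarten calculus to write a correlator as a sum over permutations, and then determine which permutations survive. Reference~\cite{Pollock} does this with a free cumulant expansion~\cite{Fava}, a genus inequality and a parity argument.

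A second route to freeness goes through Schwinger-Dyson equations, which express the invariance of Haar measure in infinitesimal form~\cite{CGM,AGZ}. These equations are usually closed by using concentration of measure to factorize products of traces. In the presence of an additional tensor factor, Parraud combined them with free unitary Brownian motion to obtain quantitative bounds~\cite{Parraud}. We start from the same classical identity. Our contribution is to show that, for local terms, it closes with no further input: applied to an out of time ordered word, it bounds the very partial traces that appear in it.

\subsection{The Haar-Ising model}

Each site carries a Hilbert space of even dimension $q$, and a bond is a pair of distinct sites. The Hamiltonian is a finite sum
\begin{equation}
H=\sum_j h_j,\qquad h_j=U_j\Lambda U_j^\dagger ,
\end{equation}
where $h_j$ acts on a bond $K_j$ and as the identity elsewhere. Here $\Lambda$ is a traceless Hermitian $q^2\times q^2$ matrix with $\Lambda^2=1$, and the $U_j$ are independent Haar unitaries. Following Ref.~\cite{Pollock}, we call the $h_j$ Haar-Ising (HI) terms. We write $\tr$ for the normalized trace and $\langle\cdot\rangle=\mathbb{E}\tr(\cdot)$, where $\mathbb{E}$ averages over everything random in the expression.

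\subsection{Energy correlators}

With $h_i(t)=e^{-iHt}h_ie^{iHt}$, the quantities of interest are the two-point function and the out of time ordered correlator (OTOC),
\begin{equation}
C_{ij}(t)=\langle h_i(t)h_j\rangle,\qquad
O(t)=1-\langle h_0(t)h_0h_0(t)h_0\rangle .
\end{equation}
Expanding the exponentials turns both into sums of averaged words $\langle h_{j_1}\cdots h_{j_n}\rangle$. The whole problem is to show that such an average is small unless the word cancels for algebraic reasons.

\subsection{Summary and organization}

In Sec.~\ref{sec:two} we prove the theorem of Ref.~\cite{Pollock} for two HI terms sharing a site, with its rate $q^{-2}$ and an explicit constant. The complete proof is Sec.~\ref{sec:proof}. The rest of Sec.~\ref{sec:two} rederives the physical consequences. In Sec.~\ref{sec:many} we show that the same proof handles any finite collection of independent HI bonds. We conclude in Sec.~\ref{sec:conc}. The Appendix evaluates the four-letter correlator exactly, which shows that the power $q^{-2}$ cannot be improved in general.

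\section{Two overlapping terms}\label{sec:two}

Let $H=h_0+h_1$ on three sites, with $h_0$ on the left bond and $h_1$ on the right bond. Using $h_j^2=1$ and cyclicity of the trace, every word reduces to the identity, to a single traceless letter, or to $(h_0h_1)^m$ with $m\geq1$. The main result is that, for every $m\geq1$ and every even $q$,
\begin{equation}\label{eq:main}
\big|\langle (h_0h_1)^m\rangle\big|\leq\frac{(2m-1)\,16^m}{q^2}.
\end{equation}
This contains the estimate $\langle (h_0h_1)^m\rangle=O(q^{-2})$ of Ref.~\cite{Pollock}. Every centered power of $h_j$ is either $h_j$ or zero, so it also shows that $h_0$ and $h_1$ are asymptotically free. For odd $m$ the correlator is exactly zero, because $h_0$ and $-h_0$ have the same distribution.

\subsection{Alternating correlators are small}\label{sec:proof}

The idea is to cut a word in two and take the partial trace of each piece. Each piece turns out to have size $1/q$, and the product gives $q^{-2}$.

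We use the norm $\|A\|=\langle A^\dagger A\rangle^{1/2}$. It is unchanged by adjoints and by unitary factors, and $|\langle AB\rangle|\leq\|A\|\|B\|$. For a set $R$ of sites, let $T_R$ be the normalized partial trace over $R$, tensored with the identity on $R$. This is an orthogonal projection, so
\begin{equation}\label{eq:proj}
\langle T_R(A)B\rangle=\langle A\,T_R(B)\rangle=\langle T_R(A)T_R(B)\rangle,
\qquad \|T_RA\|\leq\|T_xA\|\quad (x\in R).
\end{equation}
The $q^{2|R|}$ generalized Pauli (clock and shift) operators $P$ on $R$ are an orthonormal basis of unitaries containing the identity. Averaging $P^\dagger AP$, or $PAP^\dagger$, over this basis gives $T_RA$.

Suppose $K=\{x,y\}$ is a bond and $Y$ is a uniformly random Pauli operator on the site $x$, independent of $A$. If we expand $T_yA=\sum_P P^\dagger\otimes A_P$ on the site $x$, then $T_K(YA)=A_Y$. The $q^2$ coefficients satisfy $\sum_P\|A_P\|^2=\|T_yA\|^2$, and therefore
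\begin{equation}\label{eq:parseval}
\|T_K(YA)\|=\|T_yA\|/q .
\end{equation}

\emph{Cutting a word.} Let $h$ be an HI term on the bond $K$. Let $Z$ be a product of copies of $h$ and of other unitaries that are jointly independent of $h$. Assume that the first factor is $h$ and the last is not. We claim that
\begin{equation}\label{eq:cut}
\langle Z\rangle=\sum_{Z=A|B}\pm\langle T_K(A)\,B\rangle ,
\end{equation}
where the sum runs over the cuts of $Z$ that have an $h$ on exactly one side of the cutting point.

Indeed, for Hermitian $P$ on $K$, replacing $h$ by $e^{i\phi P}he^{-i\phi P}$ does not change $\mathbb{E}Z$. Differentiating at $\phi=0$ inserts $P$ before each $h$ and $-P$ after it, which gives
\[
\mathbb{E}[PZ]=\sum_{Z=A|B}\pm\,\mathbb{E}[APB].
\]
By linearity this holds for every operator $P$ on $K$, with the same signs. Multiply on the left by $P^\dagger$, average over the Pauli operators on $K$, and take the trace. This is Eq.~\eqref{eq:cut}.

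\emph{Partial traces are small.} Say that a word touches a site if one of its letters acts there. Let $\delta_n$ be the largest value of $\|T_xw\|$ over alternating words $w$ of length $n\geq1$ and sites $x$ touched by $w$. We claim that
\begin{equation}\label{eq:delta}
\delta_n\leq 4^n/q .
\end{equation}
Put $s=\delta_1+\dots+\delta_{n-1}$, with $s=0$ if $n=1$. It suffices to prove $\delta_n\leq 3s+2/q$, since by induction $3s\leq(4^n-4)/q$.

Choose $w$ and $x$ attaining $\delta_n$, and let $h$ be the first letter of $w$. If $h$ does not act on $x$, it can be pulled out of $T_x$, and $\delta_n\leq\delta_{n-1}\leq s$. Otherwise $h$ acts on a bond $K=\{x,y\}$. With $Y$ an independent, uniformly random Pauli operator on $x$,
\begin{equation}\label{eq:otocword}
\delta_n^2=\langle w\,T_x(w^\dagger)\rangle=\langle wYw^\dagger Y^\dagger\rangle .
\end{equation}
(Pauli averaged OTOCs are a familiar way to express such norms~\cite{Hosur}.) We apply Eq.~\eqref{eq:cut} to this word. For $1\leq k\leq n$, write $w=u_kv_k$, where $u_k$ consists of the first $k$ letters. Each $u_k$ touches both $x$ and $y$. There are three kinds of cut.

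\begin{enumerate}
\item[(a)] The cut $u_k\,|\,v_kYw^\dagger Y^\dagger$. Averaging over $Y$ turns its contribution into $\langle T_K(u_k)\,v_k\,T_x(w^\dagger)\rangle$, which is at most $\|T_Ku_k\|\,\delta_n$ in modulus. For $k<n$ we have $\|T_Ku_k\|\leq\delta_k$. The cut $k=n$ occurs only if $w$ ends in $h$. In that case either $w=h$ and $T_Kw=0$, or $w=hw'h$ with $w'$ touching a site of $K$. Since $h$ acts within $K$, it can be moved cyclically under $T_K$, so $T_K(hw'h)=T_Kw'$, whose norm is at most $\delta_{n-2}\leq s$. These cuts contribute at most $2s\delta_n$ in total.

\item[(b)] The cut $wYv_k^\dagger\,|\,u_k^\dagger Y^\dagger$. The left piece is unitary, so by Eqs.~\eqref{eq:proj} and~\eqref{eq:parseval} its contribution is at most $\|T_K(Yu_k)\|=\|T_yu_k\|/q\leq\delta_k/q$ in modulus. These cuts contribute at most $(s+\delta_n)/q$ in total.

\item[(c)] The cut $wYw^\dagger\,|\,Y^\dagger$. Here $T_K(Y^\dagger)$ vanishes unless $Y=1$, which has probability $q^{-2}$. Its contribution has modulus $q^{-2}$.
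\end{enumerate}

Adding the three estimates,
\begin{equation}
\delta_n^2\leq 2s\delta_n+\frac{s+\delta_n}{q}+\frac1{q^2}.
\end{equation}
If $\delta_n\geq1/q$, dividing by $\delta_n$ gives $\delta_n\leq3s+2/q$. If $\delta_n<1/q$, that inequality is trivial. This proves Eq.~\eqref{eq:delta}.

\emph{End of the proof.} Apply Eq.~\eqref{eq:cut} to $Z=(h_0h_1)^m$ with $h=h_0$. Both pieces of each cut are alternating words that touch the middle site, which belongs to $K$. Equations~\eqref{eq:proj} and~\eqref{eq:delta} give
\begin{equation}\label{eq:finish}
\big|\langle (h_0h_1)^m\rangle\big|\leq\sum_{k=1}^{2m-1}\delta_k\,\delta_{2m-k}\leq\frac{(2m-1)\,4^{2m}}{q^2},
\end{equation}
which is Eq.~\eqref{eq:main}. \hfill$\square$

\subsection{Density of states}

The formulas in the rest of this section are those of Ref.~\cite{Pollock}, where they were obtained from a particle hopping on a line. We use instead the classical reduction of two reflections to $2\times2$ matrices~\cite{Halmos}. With Pauli matrices $\sigma_1,\sigma_2,\sigma_3$, set
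\begin{equation}
a=\cos\theta\,\sigma_3+\sin\theta\,\sigma_1,\qquad b=\cos\theta\,\sigma_3-\sin\theta\,\sigma_1 ,
\end{equation}
and let an overbar denote the uniform average over $\theta\in[0,2\pi)$. Both matrices are traceless and square to one, and $\tr(ab)^m=\cos2m\theta$ averages to zero for $m\geq1$. By Eq.~\eqref{eq:main}, the average of any word of length $n$ in $h_0,h_1$ is therefore within $n4^nq^{-2}$ of the averaged trace of the same word in $a,b$.

In this representation $H$ becomes $2\cos\theta\,\sigma_3$. Moments determine a compactly supported distribution, so the averaged density of states converges weakly to the law of $2\cos\theta$,
\begin{equation}
\mathcal D(\epsilon)=\frac{1}{\pi\sqrt{4-\epsilon^2}},\qquad|\epsilon|<2 .
\end{equation}

\subsection{Energy autocorrelator and OTOC}

The errors $n4^nq^{-2}$ are summable against the Taylor coefficients of exponentials of $H$. At fixed $t$ we may thus replace $h_0,h_1$ by $a,b$ with total error $O(q^{-2})$. The spin $a$ precesses about the third axis with frequency $4\cos\theta$, so
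\begin{equation}
c:=\tr[a(t)a]=\cos^2\theta+\sin^2\theta\,\cos(4t\cos\theta),\qquad \tr[a(t)a\,a(t)a]=2c^2-1 .
\end{equation}
Hence $C_{00}(t)\to\overline{c}$ and $O(t)\to2-2\overline{c^2}$. Poisson's integrals for the Bessel functions read
\begin{equation}\label{eq:bessel}
\overline{\sin^2\theta\,e^{-i\zeta\cos\theta}}=\frac{J_1(\zeta)}{\zeta},\qquad
\overline{\sin^4\theta\,e^{-i\zeta\cos\theta}}=\frac{3J_2(\zeta)}{\zeta^2},
\end{equation}
and they give
\begin{align}
C_{00}(t)&=\frac12+\frac{J_1(4t)}{4t}+O(q^{-2}),\\
O(t)&=\frac78-\frac{J_1(4t)}{t}+\frac{3J_2(4t)}{4t^2}-\frac{3J_2(8t)}{64t^2}+O(q^{-2}).
\end{align}
The relation $J_2(4t)=J_1(4t)/(2t)-J_0(4t)$ brings the second line to the form printed in Ref.~\cite{Pollock}.

\subsection{Finite temperature}

The same replacement applies to the annealed correlator $C_\beta(t)=\langle e^{-\beta H}h_0(t)h_0\rangle/\langle e^{-\beta H}\rangle$ at fixed $\beta$ and $t$. The two eigenstates of $\sigma_3$ contribute equally after the average over $\theta$. The numerator therefore tends to the average of $e^{-2\beta\cos\theta}(\cos^2\theta+\sin^2\theta\,e^{-4it\cos\theta})$, and the denominator tends to $I_0(2\beta)$. Equation~\eqref{eq:bessel} at complex $\zeta$ then gives
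\begin{equation}
C_\beta(t)=\frac{1}{I_0(2\beta)}\left[I_0(2\beta)-\frac{I_1(2\beta)}{2\beta}+\frac{J_1(4t-2i\beta)}{4t-2i\beta}\right]+O(q^{-2}).
\end{equation}

\section{Arbitrary arrangements of bonds}\label{sec:many}

Now take $z$ independent HI terms on any bonds, allowing several terms on the same bond. Let $G$ be the group with generators $g_j$ and relations $g_j^2=e$, together with $g_ig_j=g_jg_i$ whenever $K_i$ and $K_j$ are disjoint. The $h_j$ obey these relations, so a word equal to $e$ in $G$ has correlator one. We call all other words irreducible, and we will show that
\begin{equation}\label{eq:general}
\big|\langle h_{j_1}\cdots h_{j_n}\rangle\big|\leq\frac{(n-1)\,4^n}{q^2}\qquad\text{if } g_{j_1}\cdots g_{j_n}\neq e .
\end{equation}
The vanishing of these correlators as $q\to\infty$ is a case of the theorem of Charlesworth and Collins~\cite{CC}, which Refs.~\cite{Pollock,Pollock2} invoke for this purpose.

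\subsection{Irreducible correlators are small}

Call a word \emph{reduced} if, between any two occurrences of the same letter, there is a different letter whose bond meets the bond of that letter. The proof of Eq.~\eqref{eq:delta} used only two properties of alternating words. First, a consecutive subword is again of the same kind. Second, in a word $hw'h$ the middle part $w'$ touches the bond of $h$. Reduced words have both properties. Equation~\eqref{eq:delta} therefore holds, with the same proof, when $\delta_n$ is defined using reduced words (and is set to zero if there are none of length $n$).

Given an irreducible word of length $n$, choose a shortest word $w$ representing a conjugate of it in $G$. This word has the same trace and has length $1\leq\ell\leq n$. It is reduced, since otherwise two of its letters could be brought together and cancelled. Let $h$ be its first letter, acting on $K$. If $h$ occurs only once, the symmetry $h\to-h$ gives $\langle w\rangle=0$.

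Otherwise write $w=hw'hv$, where $v$ contains no $h$. The part $v$ must touch a site of $K$, for if it did not, $w$ would be conjugate to the shorter word $w'v$. In particular $w$ does not end in $h$, and Eq.~\eqref{eq:cut} applies. In every cut of that equation, the left piece starts with $h$ and the right piece contains $v$. Both pieces are thus reduced words touching $K$. As in Eq.~\eqref{eq:finish}, $|\langle w\rangle|\leq\sum_{k=1}^{\ell-1}\delta_k\delta_{\ell-k}$, and Eq.~\eqref{eq:general} follows. \hfill$\square$

\subsection{Hopping on the Cayley graph}

On $\ell^2(G)$, define $V_j|g\rangle=|g_jg\rangle$ and $\Delta=\sum_jV_j$. The amplitude $\langle e|V_{j_1}\cdots V_{j_n}|e\rangle$ is zero for irreducible words and one for all others. Equation~\eqref{eq:general} thus establishes the single-particle description of Refs.~\cite{Pollock,Pollock2}, with an explicit error.

For example, at order $r$ in $t$, the expansion of $C_{ij}(t)$ consists of words of length $r+2$ whose coefficients have total modulus at most $(2z|t|)^r/r!$. Summing Eq.~\eqref{eq:general} over $r$ gives
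\begin{equation}\label{eq:hop}
\big|C_{ij}(t)-\langle e|e^{-i\Delta t}V_ie^{i\Delta t}V_j|e\rangle\big|\leq\frac{16\,(1+8z|t|)\,e^{8z|t|}}{q^2}.
\end{equation}
When every two bonds overlap, $\Delta$ is the hopping Hamiltonian of the Bethe lattice with coordination number $z$. For the open or periodic chain, it describes hopping on the Cayley graph of the corresponding right-angled Coxeter group.

\section{Conclusion and outlook}\label{sec:conc}

The vanishing of irreducible HI correlators follows from one identity used twice. Applied to $wYw^\dagger Y^\dagger$, it shows that a reduced word has a partial trace of size $O(1/q)$ on each site it touches. Applied to the correlator itself, it produces two such partial traces, and hence the rate $q^{-2}$.

We have treated only independent HI terms on two-site bonds, whereas Ref.~\cite{CC} allows general spectra and supports. We have also not optimized the constants, and Eq.~\eqref{eq:hop} is informative only for times up to order $(\log q)/z$. A bound on $q\delta_n$ that grows polynomially in $n$ would be a natural step toward the longer times relevant to energy transport.

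\appendix

\section{The four-letter correlator}

Reference~\cite{Pollock} also notes that $\langle h_0h_1h_0h_1\rangle$ is asymptotic to $q^{-2}$. Here we compute it exactly. Let $h$ be an HI term on $K$. On two copies of the bond, $\mathbb{E}[h\otimes h]$ commutes with every $U\otimes U$, so it is a combination of the identity and the swap. The conditions $\tr h=0$ and $h^2=1$ fix the two coefficients. For a unitary $A$ independent of $h$, this gives
\begin{equation}
\mathbb{E}_h[hAh]=\frac{q^4T_KA-A}{q^4-1},\qquad
\langle hAhA^\dagger\rangle=\frac{q^4\|T_KA\|^2-1}{q^4-1}.
\end{equation}
First let $A$ be a uniformly random Pauli operator on a site $x\in K$. Then $\|T_KA\|^2=q^{-2}$, and we obtain $\|T_xh\|^2=1/(q^2+1)$. Next let $h=h_0$ and $A=h_1$. Then $T_KA=T_xh_1$, where $x$ is the middle site, and so
\begin{equation}
\langle h_0h_1h_0h_1\rangle=\frac{q^4-q^2-1}{(q^2+1)(q^4-1)}=q^{-2}+O(q^{-4}).
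\end{equation}

\end{document}
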